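# A short proof of James's factorization theorem for OU-FGGC stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** James (2006, Theorem 6.1) considered Ornstein–Uhlenbeck volatility driven by a finite Generalized Gamma Convolution (FGGC). He expressed the joint Laplace transform of the integrated variances through independent Gamma variables and Dirichlet means, and obtained from it densities for Monte Carlo likelihood analysis. We derive all five parts of that theorem from the identity $1+A+B=(1+A)(1+B/(1+A))$. With $A$ random it splits the transform. With $A$ constant it yields the Gamma–Dirichlet theory that the earlier argument imports. We also show that the hypothesis of the fifth part never holds for stationary volatility, and give a replacement that does. James's Bessel formula for the OU-Γ likelihood follows by the same method.

*Keywords and phrases.* Dirichlet mean, exponential tilting, Gamma process, Ornstein–Uhlenbeck process, stochastic volatility.

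**Contents.** 1. Introduction. 2. Preliminaries. 3. Distribution theory for OU-FGGC models. 4. The stationary case. 5. Example: the OU-Γ likelihood.

## 1 Introduction

In the model of Barndorff-Nielsen and Shephard (2001), the instantaneous variance of a log price is the Ornstein–Uhlenbeck (OU) process
$$
v(t)=e^{-\lambda t}v(0)+\int_{(0,\lambda t]}e^{x-\lambda t}Z(dx),\qquad \lambda>0. \tag{1}
$$
Here $Z$ is a subordinator with $\mathbb E[e^{-\omega Z(t)}]=e^{-t\psi(\omega)}$, and $v(0)\ge0$ is independent of $Z$. The returns over $n$ periods of length $\Delta$ are
$$
X_i=\mu\Delta+\beta\tau_i+\tau_i^{1/2}\epsilon_i,\qquad \tau_i=\int_{(i-1)\Delta}^{i\Delta}v(t)\,dt,
$$
where the $\epsilon_i$ are iid standard Normal variables independent of $v$. The joint law of the $\tau_i$ is complicated. James (2006) therefore writes the likelihood as a cosine transform of
$$
L_1(\mathbf y)=\mathbb E\Big[\exp\Big\{-\tfrac12\sum_{i=1}^n(y_i^2+\beta^2)\tau_i\Big\}\Big],\qquad \mathbf y\in(0,\infty)^n,
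$$
and proposes sampling $\mathbf y$ from a density proportional to $L_1$, or to a simpler function $L_2$.

His main result, Theorem 6.1, concerns the *OU-FGGC* models, for which
$$
\psi(\omega)=\theta\,\mathbb E[\log(1+\omega W)]. \tag{2}
$$
Here $\theta>0$, and $W\ge0$ has a law $H$ with $0<\mathbb E[\log(1+W)]<\infty$. The theorem exhibits the two sampling densities as marginals of densities built from Gamma variables and Dirichlet means. Such means can be simulated; see Guglielmi, Holmes and Walker (2002) and James, Kim and Zhang (2013).

The original proof passes through Propositions 5.1, 5.2, 6.1 and 6.2 of that paper and the theory reviewed in its Section 2.3. The shortest version we can assemble from the literature has three separate ingredients.

* **(a)** A splitting of the logarithm in (2).
* **(b)** The independence of a normalized Gamma process from its total mass. This is obtained from the Beta–Gamma change of variables on finite partitions and then carried over to the process. It gives the identity of Cifarelli and Regazzini (1990). See Tsilevich, Vershik and Yor (2000), James, Roynette and Yor (2008, Section 1.4) and Wang and Yin (2026, Lemma 2).
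* **(c)** The existence of densities for Dirichlet means, obtained by inverting transforms. See Cifarelli and Regazzini (1990) and Lijoi and Regazzini (2004).

### 1.1 Proposal and outline

We show that (a) suffices. Whatever the theorem needs from (b) and (c) follows from it in a few lines, by an argument about a pair of random variables. The proof uses no Beta or Dirichlet distribution, no Poisson–Dirichlet weights, no Lévy or Thorin measure, and no inversion formula.

The splitting is not ours. It appears in James (2006, Proposition 6.2) and James (2010, Theorem 3.1). It expresses the fact that exponential tilting rescales a Gamma process; see Lo and Weng (1989, Proposition 3.1) and Tsilevich, Vershik and Yor (2000). The latter authors remark that rescaling under a constant tilt can be deduced from (b). We argue in the opposite direction. That step is in the spirit of Basu (1955), is related to James and Orbanz (2017), and may well be folklore. Our contribution is the reduction of the whole theorem to one identity, together with the treatment of the stationary case.

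Section 2 gives the definitions and Section 3 proves the theorem. Sections 4 and 5 are complements.

**Remark 1.** The prefix J marks statements of James (2006), as in Theorem J6.1. None of them is used in a proof. We put $a=\lambda\Delta$ and $c=\theta a$. We write $T_b$ for a Gamma variable with density $\mathscr G_b(t)=t^{b-1}e^{-t}/\Gamma(b)$.

## 2 Preliminaries

Besides basic measure theory, we use two textbook facts.

* A finite measure on $[0,\infty)^d$ is determined by its Laplace transform (Kallenberg 2002, Chapter 5).
* For Borel $g\ge0$, one has $\mathbb E[\exp\{-\int g\,dZ\}]=\exp\{-\int\psi(g(x))\,dx\}$. This is Campbell's formula (Kingman 1993).

For $b>0$ and a random variable $A\ge0$, define the number
$$
\Pi_b(A)=\exp\{-b\,\mathbb E[\log(1+A)]\}.
$$
For any $A,B\ge0$, however dependent, $1+A+B=(1+A)(1+B/(1+A))$. Hence
$$
\boxed{\ \Pi_b(A+B)=\Pi_b(A)\,\Pi_b\Big(\frac{B}{1+A}\Big).\ } \tag{3}
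$$

### 2.1 The OU structure

For $i=1,\dots,n$ set
$$
O_i=\int_{((i-1)a,\,ia]}e^{x-ia}Z(dx),\qquad D_i=\int_{((i-1)a,\,ia]}(1-e^{x-ia})Z(dx).
$$
The pairs $(D_i,O_i)$ are iid and independent of $v(0)$. Let $U$ be independent of $W$, with law $F_a(du)=du/(au)$ on $[e^{-a},1]$. Campbell's formula, with the substitution $u=e^{x-ia}$, gives
$$
\mathbb E[e^{-pD_i-qO_i}]=\Pi_c\big(p(1-U)W+qUW\big),\qquad p,q\ge0. \tag{4}
$$
Integrating (1) over the $i$th period gives
$$
\lambda\tau_i=(1-e^{-a})\Big[e^{-a(i-1)}v(0)+\sum_{j<i}e^{-a(i-j-1)}O_j\Big]+D_i. \tag{5}
$$
Define the following functions of $\mathbf y$, noting that $v_n=0$:
$$
\omega_i=\frac{y_i^2+\beta^2}{2\lambda},\qquad
s_1=(1-e^{-a})\sum_{j=1}^n\omega_je^{-a(j-1)},\qquad
v_i=(1-e^{-a})\sum_{j>i}\omega_je^{-a(j-i-1)}.
$$
Collecting terms in $\lambda\sum_i\omega_i\tau_i$ shows that
$$
L_1(\mathbf y)=\mathbb E[e^{-s_1v(0)}]\prod_{i=1}^n\mathbb E[e^{-\omega_iD_i-v_iO_i}]. \tag{6}
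$$
The function $L_2$ is defined by deleting the $O_i$:
$$
L_2(\mathbf y)=\mathbb E[e^{-s_1v(0)}]\prod_{i=1}^n\mathbb E[e^{-\omega_iD_i}]. \tag{7}
$$
Put $C_j=\int_{(0,\infty)^n}L_j(\mathbf y)\,d\mathbf y\in(0,\infty]$ for $j=1,2$.

### 2.2 The definition of a Dirichlet mean

A Gamma process with finite shape measure $\alpha$ is a random measure $\eta$ such that $\mathbb E[\exp\{-\int g\,d\eta\}]=\exp\{-\int\log(1+g)\,d\alpha\}$ for all Borel $g\ge0$. Dividing $\eta$ by its total mass defines the Dirichlet process.

Let $R\ge0$ have law $Q$, with $\mathbb E[\log(1+R)]<\infty$. Take $\alpha=bQ$, and put $T=\int\eta(dr)$ and $N=\int r\,\eta(dr)$. By definition,
$$
\mathbb E[e^{-pT-qN}]=\Pi_b(p+qR),\qquad p,q\ge0. \tag{8}
$$
Setting $q=0$ shows that $T\overset d=T_b$. Setting $p=0$ and letting $q\downarrow0$ shows that $N<\infty$ almost surely. The *Dirichlet mean* is
$$
M_b(R)=N/T,
$$
which James writes as $M_{bQ}$. It is an average, so it lies almost surely in any interval that carries $Q$.

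## 3 Distribution theory for OU-FGGC models

### 3.1 Dirichlet means by a constant tilt

We first use (3) with $A$ constant.

**Proposition 3.1.** *Let $(T,N)$ satisfy (8) and put $M=N/T$.*

*(i) $T$ and $M$ are independent. Consequently, for $q\ge0$,*
$$
\Pi_b(qR)=\mathbb E[e^{-qTM}]=\mathbb E[(1+qM)^{-b}]. \tag{9}
$$

*(ii) If $R$ is not almost surely constant, then $M$ has a Lebesgue density.*

**Proof.** (i) Fix $s\ge0$ and take $A=s$, $B=p+qR$ in (3). By (8),
$$
\mathbb E[e^{-sT}F(T,N)]=\mathbb E[e^{-sT}]\;\mathbb E\Big[F\Big(\frac T{1+s},\frac N{1+s}\Big)\Big] \tag{10}
$$
for $F(t,x)=e^{-pt-qx}$. By uniqueness of Laplace transforms, (10) holds for every bounded Borel $F$. Choose $F(t,x)=e^{-qx/t}$ for $t>0$. The factor $1+s$ cancels, leaving
$$
\mathbb E[e^{-sT-qM}]=\mathbb E[e^{-sT}]\,\mathbb E[e^{-qM}].
$$
This proves independence, and (9) follows from (8) at $p=0$.

(ii) Choose $r$ with $0<\rho:=\mathbb P(R\le r)<1$. Let $R'$ and $R''$ have the laws of $R$ given $R\le r$ and given $R>r$. Then
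$$
\Pi_b(p+qR)=\Pi_{b\rho}(p+qR')\,\Pi_{b(1-\rho)}(p+qR'').
$$
So $(T,N)$ is distributed as a sum of two independent pairs of type (8), and
$$
M\overset d=\frac{T'M'+T''M''}{T'+T''},\qquad M'\le r<M''.
$$
By (i), the four variables on the right are independent. Given $T'',M',M''$, the ratio is a smooth function of the Gamma variable $T'$ with strictly negative derivative. It therefore falls in any given Lebesgue null set with probability zero. ∎

The decomposition in (ii) is a case of Ethier and Griffiths (1993, Lemma 1).

### 3.2 The factorization and the Monte Carlo densities

From now on let
$$
R=(1-U)W,\qquad R_\omega=\frac{UW}{1+\omega(1-U)W}\quad(\omega\ge0).
$$
Both are at most $W$. Neither is constant, since each is strictly monotone in $U$ when $W>0$. By Proposition 3.1, $M_c(R)$ and $M_c(R_\omega)$ have densities $f$ and $f_\omega$.

We may take $f_\omega(m)$ jointly measurable. Indeed, all the $M_c(R_\omega)$ can be computed from one Gamma process with shape $cF_a\otimes H$. Hence the version $f_\omega(m)=\liminf_{k}k\,\mathbb P(m<M_c(R_\omega)\le m+1/k)$ is Borel in $(\omega,m)$.

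For fixed $\mathbf y$, take $4n+1$ independent variables: $v(0)$ and
$$
T_i\overset d=G_i\overset d=T_c,\qquad M_i\overset d=M_c(R),\qquad M_{\omega_i}\overset d=M_c(R_{\omega_i}),\qquad i=1,\dots,n.
$$
The vectors $\Xi_2=(v(0),(T_i,M_i))$ and $\Xi_1=(\Xi_2,(G_i,M_{\omega_i}))$ have densities
$$
f_{\Xi_2}(\zeta_2)=f_{v(0)}(v)\prod_{i=1}^n\mathscr G_c(t_i)f(m_i),\qquad
f_{\Xi_1}(\zeta_1|\mathbf y)=f_{\Xi_2}(\zeta_2)\prod_{i=1}^n\mathscr G_c(u_i)f_{\omega_i}(r_i),
$$
where $\zeta_2=(v,(t_i,m_i))$ and $\zeta_1=(\zeta_2,(u_i,r_i))$.

The law of $v(0)$ is arbitrary. If it has no Lebesgue density, read $f_{v(0)}(v)\,dv$ as that law. The same convention applies to $\tilde M$ below.

**Theorem 3.1** (Theorem J6.1). *In the model (1)–(2) the following hold.*

*(i)* $\displaystyle L_1(\mathbf y)=\mathbb E[e^{-s_1v(0)}]\prod_{i=1}^n\mathbb E[e^{-\omega_iT_iM_i}]\prod_{i=1}^n\mathbb E[e^{-v_iG_iM_{\omega_i}}].$

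*(ii)* $\displaystyle L_2(\mathbf y)=\mathbb E[e^{-s_1v(0)}]\prod_{i=1}^n\mathbb E[e^{-\omega_iT_iM_i}].$

*(iii) If $C_1<\infty$, then*
$$
C_1^{-1}e^{-s_1v}\Big[\prod_{i=1}^ne^{-\omega_it_im_i-v_iu_ir_i}\Big]f_{\Xi_1}(\zeta_1|\mathbf y) \tag{11}
$$
*is a probability density in $(\zeta_1,\mathbf y)$, with $\mathbf y$-marginal $L_1/C_1$.*

*(iv) If $C_2<\infty$, then*
$$
C_2^{-1}e^{-s_1v}\Big[\prod_{i=1}^ne^{-\omega_it_im_i}\Big]f_{\Xi_2}(\zeta_2)
$$
*is a probability density in $(\zeta_2,\mathbf y)$, with $\mathbf y$-marginal $L_2/C_2$.*

*(v) Suppose that $C_1<\infty$ and $v(0)=T_\theta\tilde M$ with independent factors. Integrating all Gamma variables out of (11) leaves the following joint density for $(\tilde M,(M_i),(M_{\omega_i}),\mathbf Y)$:*
$$
C_1^{-1}f_{\tilde M}(t)(1+s_1t)^{-\theta}\prod_{i=1}^n(1+\omega_im_i)^{-c}(1+v_ir_i)^{-c}f(m_i)f_{\omega_i}(r_i). \tag{12}
$$

**Proof.** Apply (4), then (3) with $A=\omega_iR$ and $B=qUW$, and then (9):
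$$
\mathbb E[e^{-\omega_iD_i-qO_i}]=\Pi_c(\omega_iR)\,\Pi_c(qR_{\omega_i})
=\mathbb E[e^{-\omega_iT_iM_i}]\;\mathbb E[e^{-qG_iM_{\omega_i}}]. \tag{13}
$$
With $q=v_i$ this turns (6) into (i). With $q=0$ it turns (7) into (ii).

By (i) and (ii), the nonnegative functions in (iii) and (iv) integrate over $\zeta_j$ to $L_j(\mathbf y)/C_j$. This in turn integrates over $\mathbf y$ to one.

For (v), put $v=zt$ and replace $f_{v(0)}(v)\,dv$ by $\mathscr G_\theta(z)f_{\tilde M}(t)\,dz\,dt$. Then apply $\int_0^\infty e^{-xz}\mathscr G_b(z)\,dz=(1+x)^{-b}$ to $z$, to each $t_i$ and to each $u_i$. ∎

**Remark 2.** Equation (13) explains the variable $M_{\omega_i}$. The product $G_iM_{\omega_i}$ has the law that $O_i$ acquires when the probability measure is tilted by $e^{-\omega_iD_i}$.

**Remark 3.** Our statement differs from the printed one in two notational points. Theorem J6.1 gives the law of $M_i$ with an extra factor $T_{\theta a}$. This is a misprint, since $T_i$ and $M_i$ are declared independent there. It also suppresses the factor $1/\lambda$ in $\omega_i$, which amounts to working with $\lambda\tau_i$. The proof is the same under that convention.

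## 4 The stationary case

The process (1) is stationary when $v(0)\overset d=\int_0^\infty e^{-x}Z(dx)$. Equivalently,
$$
\mathbb E[e^{-sv(0)}]=e^{-\varphi(s)},\qquad \varphi(s)=\int_0^1\psi(su)\frac{du}u=\int_0^s\psi(x)\frac{dx}x,
$$
where $\varphi$ is assumed finite.

James (2006, Section 2.3 and Proposition 3.2) asserts that such a $v(0)$ factorizes as required in part (v). It does not. The obstruction is the known link between the total Thorin mass of a law and its behaviour at zero (Bondesson 1992), and we check it directly. Formula (12) nevertheless survives if $\tilde M$ may depend on $s_1$, just as $M_{\omega_i}$ depends on $\omega_i$.

**Proposition 4.1.** *In the stationary case the following hold.*

*(i) $v(0)$ has a Lebesgue density, and $C_1\le C_2<\infty$. Thus parts (i)–(iv) of Theorem 3.1 need no further hypothesis.*

*(ii) There is no representation $v(0)\overset d=T_b\tilde M$ with $b>0$ and independent factors.*

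*(iii) Let $V$ be uniform on $(0,1)$ and independent of $W$. For $s>0$ put*
$$
\tilde R_s=\frac{(1+sVW)^{1/V}-1}{s},\qquad \tilde M_s=M_\theta(\tilde R_s).
$$
*Then $\tilde M_s$ has a density $\tilde f_s$, and*
$$
\mathbb E[e^{-sv(0)}]=\mathbb E[(1+s\tilde M_s)^{-\theta}]. \tag{14}
$$
*With $\tilde f_{s_1}$ in place of $f_{\tilde M}$, (12) is a probability density. It gives $((M_i),(M_{\omega_i}),\mathbf Y)$ the same law as (11) does.*

**Proof.** (i) We have $\varphi(s)-\varphi(se^{-a})=c\,\mathbb E[\log(1+sUW)]$. By (9),
$$
v(0)\overset d=e^{-a}v(0)+T_cM_c(UW),
$$
with three independent variables on the right. The mean $M_c(UW)$ has a density and so is almost surely positive. Conditioning on everything but $T_c$ shows that the sum has a density.

Next, $\psi(x)\to\infty$ as $x\to\infty$, so $\varphi(s)/\log s\to\infty$. That is,
$$
\lim_{s\to\infty}s^ke^{-\varphi(s)}=0\quad\text{for every }k>0. \tag{15}
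$$
Since $L_1\le L_2\le e^{-\varphi(s_1)}$, and $s_1$ is at least a positive constant times $|\mathbf y|^2$, both integrals are finite.

(ii) Such a representation would give, for $s\ge1$,
$$
s^be^{-\varphi(s)}=\mathbb E[(s^{-1}+\tilde M)^{-b}]\ge\mathbb E[(1+\tilde M)^{-b}]>0.
$$
This contradicts (15).

(iii) By construction,
$$
\theta\,\mathbb E[\log(1+s\tilde R_s)]=\theta\,\mathbb E[V^{-1}\log(1+sVW)]=\varphi(s)<\infty.
$$
So $\tilde M_s$ is well defined, and (14) is (9) at $q=s$. When $W>0$, $\tilde R_s$ is strictly decreasing in $V$. Proposition 3.1 then gives a density, with a jointly measurable version as in Section 3.2.

By (14), integrating $t$ out of the modified (12) replaces $\tilde f_{s_1}(t)(1+s_1t)^{-\theta}$ by $\mathbb E[e^{-s_1v(0)}]$. Integrating $v$, $(t_i)$ and $(u_i)$ out of (11) gives the same function. ∎

**Remark 4.** Since $\tilde R_s\le(e^{sW}-1)/s$, the mean $\tilde M_s$ is bounded whenever $W$ is. It then meets the boundedness condition of Guglielmi, Holmes and Walker (2002), as do $M_i$ and $M_{\omega_i}$.

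## 5 Example: the OU-Γ likelihood

Take $W\equiv1$, so that $Z$ is a Gamma subordinator. Put $Z_i=D_i+O_i$ and $B_i=O_i/Z_i$. By (4),
$$
\mathbb E[e^{-pZ_i-qO_i}]=\Pi_c(p+qU),
$$
which has the form (8). Proposition 3.1 shows that $Z_i\overset d=T_c$ and $B_i\overset d=M_c(U)$ are independent. This is Proposition J3.1, the basis of exact simulation in this model.

The other theorem of James (2006) follows as well. Write $x_i=X_i-\mu\Delta$, and let $K_\nu$ be the modified Bessel function of the second kind.

**Theorem 5.1** (Theorem J3.1). *Let $W\equiv1$ and $v(0)=Z_0\tilde M$, where $Z_0\overset d=T_\theta$, $\tilde M$ and $Z$ are independent. Put $T=Z_0+\dots+Z_n$, $S_i=\tau_i/T$ and*
$$
\kappa=\theta(1+na),\quad \nu=\kappa-\frac n2,\quad \gamma^2=2+\beta^2\sum_{i=1}^nS_i,\quad \delta^2=\sum_{i=1}^n\frac{x_i^2}{S_i}.
$$

*(i) $T\overset d=T_\kappa$ is independent of $\mathbf S=(S_1,\dots,S_n)$. For $(x_i)\ne0$, the likelihood is*
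$$
\mathscr L(\mathbf X)=\frac{e^{\beta\sum_ix_i}}{\Gamma(\kappa)}\,
\mathbb E\Big[2(\delta/\gamma)^\nu K_\nu(\delta\gamma)\prod_{i=1}^n(2\pi S_i)^{-1/2}\Big],
$$
*where the expectation is over $\mathbf S$ with the data held fixed.*

*(ii) If $|\nu|=m+\frac12$ for an integer $m\ge0$, the Bessel factor is elementary:*
$$
2(\delta/\gamma)^\nu K_\nu(\delta\gamma)=\frac{\sqrt{2\pi}}{\gamma}\Big(\frac\delta\gamma\Big)^{\nu-1/2}e^{-\delta\gamma}\sum_{k=0}^m\frac{(m+k)!}{k!\,(m-k)!}(2\delta\gamma)^{-k}.
$$
*This applies for every $n$ when $\theta a=\frac12$ and $\theta=m+\frac12$. For $\nu=\frac12$ the factor is $\sqrt{2\pi}\,e^{-\delta\gamma}/\gamma$.*

**Proof.** The variables $Z_0,\dots,Z_n,\tilde M,B_1,\dots,B_n$ are independent, so $T\overset d=T_\kappa$. By (10), tilting by $e^{-sT}=\prod_je^{-sZ_j}$ has the same effect on their joint law as dividing every $Z_j$ by $1+s$. By (5), this division leaves $\mathbf S$ unchanged. Hence the joint Laplace transform of $T$ and $\mathbf S$ factorizes.

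Each $S_i$ is positive, because $D_i=Z_i(1-B_i)>0$ almost surely. Given $T=t$ and $\mathbf S$, the returns have density
$$
e^{\beta\sum_ix_i}\,t^{-n/2}\exp\Big\{-\frac{\delta^2}{2t}-\frac{(\gamma^2-2)t}2\Big\}\prod_{i=1}^n(2\pi S_i)^{-1/2}.
$$
Integrate against $\mathscr G_\kappa(t)\,dt$, using
$$
\int_0^\infty t^{\nu-1}e^{-(\delta^2/t+\gamma^2t)/2}\,dt=2(\delta/\gamma)^\nu K_\nu(\delta\gamma).
$$
This proves (i). For (ii), substitute
$$
K_{\pm(m+1/2)}(z)=\sqrt{\frac\pi{2z}}\,e^{-z}\sum_{k=0}^m\frac{(m+k)!}{k!\,(m-k)!}(2z)^{-k}.
$$
Both Bessel formulas are classical (Watson 1966). ∎

**Remark 5.** Theorem J3.1 has $2S_i$ in place of $S_i$ in $\delta^2$, and its half-integer formula is the one for positive $\nu$. The computation above corrects both points.

The hypothesis on $v(0)$ cannot be replaced by stationarity. In that case $\lambda\tau_1\ge(1-e^{-a})v(0)$, so by (15) the Laplace transform of $\tau_1$ decays faster than every power. The proof of Proposition 4.1(ii) then rules out $\tau_1=T_\kappa S_1$ with independent factors.
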